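# The price of engagement in sequential diversification: An exact trade-off

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diverse ranking is useful only if people keep reading it. Sequential sum diversity is designed with this in mind. It is the expected sum of pairwise distances among the items that a user accepts before leaving, where less relevant items make leaving more likely. The objective has no relevance term, and relies on the risk of losing the user to favour relevant items.

We ask how much relevance this mechanism secures, measuring relevance by the expected session length, or *engagement*. We show that a most diverse ranking can lose almost all of the available engagement, and we determine the exact worst-case cost of recovering it. For every metric, all continuation probabilities and every $\alpha\in[0,1]$, some ranking attains a fraction $\alpha$ of the optimal engagement and a fraction $1-\alpha^2$ of the optimal diversity. A lottery over two rankings improves the second fraction to $(1-\alpha)\bigl(1+\ln\frac1{1-\alpha}\bigr)$. Both bounds are tight for every $\alpha$. The proof gives a polynomial-time post-processing step for the output of any diversification algorithm.

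## KEYWORDS

Diversification, user engagement, cascade model, bicriteria approximation

## 1 INTRODUCTION

Search engines and recommender systems try to present items that are both relevant and varied. Classical formulations select a set of fixed size and maximize a weighted sum of a relevance score and a diversity score [4, 7].

*Sequential diversity* [1, 12] removes both the fixed size and the weight. A user reads a ranking from the top and accepts each item with a probability that reflects its relevance. The first rejection ends the session, and the ranking is scored by the expected diversity of the accepted items. Wang, Tu and Gionis [12] argue that this single score accounts for relevance and engagement too, since a user who has left contributes no further diversity.

This argument suggests a quantitative question. *Does a most diverse ranking keep the user nearly as long as a most relevant one? If it does not, how much diversity must be given up?*

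The first answer is no. One unusual item of very low relevance can be worth showing at the top, even though it ends almost every session. The obvious remedy is to show the relevance order with probability $\alpha$ and the most diverse ranking otherwise. This keeps a fraction $\alpha$ of the engagement and $1-\alpha$ of the diversity. For coverage diversity, nothing better is possible.

For sums of metric distances, we show that the loss is quadratic in $\alpha$ and that randomization is not needed. Half of the optimal engagement is always compatible with three quarters of the optimal diversity. One ranking can also attain a fraction $(\sqrt5-1)/2\approx0.618$ of both optima, and no larger constant is possible.

Our results are as follows.

- We determine the worst-case trade-off between engagement and sequential sum diversity, both for single rankings and for lotteries (Theorem 1). The continuation probabilities are unrestricted.
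- We derive both trade-offs from one inequality, which bounds the cost of pinning the most relevant items to the top of a locally optimal ranking (Theorem 2).
- We give a polynomial-time algorithm that raises any ranking to a fraction $\alpha$ of the optimal engagement and keeps a fraction $1-\alpha^2$ of its diversity (Theorem 3).

Three technical lemmas are proved in the Appendix.

## 2 RELATED WORK

**Diversity maximization.** Gollapudi and Sharma [7] and Borodin et al. [4] combine relevance with pairwise distances in set selection. The sequential objective that we study comes from the manuscript [1] and from Wang et al. [12]. The latter credit the setting to Coppolillo et al. [5], and the user model is a cascade model [6].

The guarantees in [1, 12] concern diversity alone. Engagement is evaluated experimentally in [12]. We know of no earlier guarantee for both quantities beyond the trivial lottery above. Peng et al. [9] study a converse question in a different model: when does optimizing user utility produce diversity?

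We borrow three standard tools. The bound on a sum of pairwise distances by the distances to one point is familiar from dispersion problems [10]. Exchange arguments for sequential diversity appear in [1]. The optimality of sorting for additive cascade objectives is known from sponsored search [8].

**Bicriteria guarantees.** Asadpour et al. [2] give a bicriteria approximation for ranking products by revenue subject to an engagement constraint. Their engagement is a submodular click probability, and user patience does not depend on the items shown.

Our question has the form of the existence theorems of Stein and Wein [11] and Aslam et al. [3], who seek one schedule that is near-optimal for two objectives. They follow a truncated optimum for one objective by an optimum for the other, and our pinning step uses that idea. In our setting, paying for the resulting delay gives only a linear trade-off. The work lies in showing that distances to the pinned items repay the linear part of the loss.

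## 3 PRELIMINARIES

### 3.1 Notation and problem setting

Let $U$ be a set of $n$ items with a distance $d$ that is symmetric, nonnegative and satisfies the triangle inequality. Distinct items may be at distance zero, as happens with the Jaccard distance. For $T\subseteq U$, write
$$d(v,T)=\sum_{i\in T}d(v,i),\qquad \mathcal D(T)=\sum_{\{i,j\}\subseteq T}d(i,j).$$
Summing the triangle inequality over pairs gives, for every item $v$,
$$\mathcal D(T)\le(|T|-1)\,d(v,T).\tag{3.1}$$

Item $i$ has a *continuation probability* $p_i\in(0,1)$ and *odds* $o_i=p_i/(1-p_i)$. Theorem 1 extends to probabilities $0$ and $1$ by continuity. Independently, each item $i$ is *good* with probability $p_i$ and *bad* otherwise.

Given an ordered list $A$, the user accepts its longest prefix $Z_A$ of good items. We write $A_j$ for the first $j$ items of $A$, and $P_j$ for the product of their probabilities, with $P_0=1$. The list $A\setminus T$ is obtained by deleting the items of $T$. A *ranking* lists all of $U$. Finally, $z^+=\max\{z,0\}$.

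### 3.2 Problem definition

**Definition 1 (Diversity and engagement).** *The sequential sum diversity [1] and the engagement of a list $A$ are*
$$\mathcal S(A)=\mathbb E\,\mathcal D(Z_A),\qquad \mathcal E(A)=\mathbb E\,|Z_A|.$$
*Their maxima over rankings are $\mathcal S^*$ and $\mathcal E^*$. For a lottery over rankings, both quantities are averaged over the lottery.*

For $A=(1,\dots,n)$, we have $\mathcal S(A)=\sum_jP_j\,d(j,A_{j-1})$ and $\mathcal E(A)=\sum_jP_j$. We assume that $d$ is not identically zero, so every ranking has positive diversity.

**Problem 1 (Price of engagement).** *Given $\alpha\in[0,1]$, find the largest $\beta$ such that every instance has a ranking, or a lottery, with $\mathcal E\ge\alpha\mathcal E^*$ and $\mathcal S\ge\beta\mathcal S^*$.*

To state the answer, let $\Phi(0)=0$ and, for $0<\delta\le1$,
$$\Phi(\delta)=\delta\Bigl(1+\ln\frac1\delta\Bigr)=\inf_{\tau\ge0}\bigl(e^{-\tau}+\tau\delta\bigr).$$
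This function is continuous, increasing and concave on $[0,1]$.

**Theorem 1.** *The answer to Problem 1 is $1-\alpha^2$ for rankings and $\Phi(1-\alpha)$ for lotteries.*

We prove the upper bounds next. The lower bounds follow by applying Theorems 3 and 4 to a most diverse ranking.

### 3.3 Reformulation and upper bounds

Let $f(T)$ be the largest engagement of an ordering of $T$. Let $\omega_T$ be the largest odds of a bad item in $T$, or $0$ if there is none.

**Lemma 1.** *Sorting $T$ by decreasing probability attains $f(T)$, and $f(T)=\mathbb E\,\omega_T$. For $j\notin T$,*
$$f(T\cup\{j\})=p_j\bigl(1+f(T)\bigr)+(1-p_j)\,\mathbb E(\omega_T-o_j)^+.\tag{3.2}$$

*Proof.* In any list, the probability of accepting item $i$ is $o_i$ times the probability that $i$ is the first bad item. So engagement equals the expected odds of the first bad item, counted as $0$ if there is none. This is at most $\mathbb E\,\omega_T$, with equality for the sorted list. Conditioning on whether $j$ is bad gives (3.2). □

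In particular, $f$ is monotone and $f(T)\le\max_{i\in T}o_i$. Fix a *relevance order* $R=(x_1,\dots,x_n)$ with $p_{x_1}\ge\dots\ge p_{x_n}$. It has engagement $\mathcal E^*$.

*Proof of the upper bounds in Theorem 1.* The case $\alpha=0$ is trivial, so let $\alpha>0$. Take $N$ ordinary items of probability $p$ at mutual distance $0$. Add an outlier of probability $\epsilon$ at distance $1$ from all of them. If $k$ ordinary items precede the outlier, then
$$\mathcal S=\epsilon\Bigl(kp^k+\sum_{i=k+1}^Np^i\Bigr),\qquad 0\le\mathcal E-\sum_{i=1}^kp^i\le\frac{\epsilon}{1-p}.$$
Diversity is maximal at $k=0,1$ and strictly decreasing afterwards. As $N\to\infty$ and $\epsilon\to0$, uniformly in $k$,
$$\frac{\mathcal E}{\mathcal E^*}\to1-p^k,\qquad \frac{\mathcal S}{\mathcal S^*}\to p^k+kp^{k-1}(1-p).$$

For rankings, take $p>1-\alpha$. The engagement constraint forces $k\ge2$, so $\beta\le1-(1-p)^2$. Now let $p\downarrow1-\alpha$.

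For lotteries, $1-p\le\ln(1/p)$ shows that the limiting diversity ratio is at most $\Phi(p^k)/p$. In the limit, the constraint reads $\mathbb E\,p^k\le1-\alpha$. Jensen's inequality gives $\beta\le\Phi(1-\alpha)/p$. Now let $p\uparrow1$. □

In this example, the engagement ratio of every most diverse ranking is at most $1-p+o(1)$. Thus maximizing diversity guarantees no positive fraction of $\mathcal E^*$, even for the Jaccard distance with two genres.

## 4 COVERAGE AND NON-METRIC DIVERSITY

Coverage diversity, also considered in [1], counts the distinct attributes of the accepted items. It behaves quite differently.

**Observation 1.** *For coverage diversity, and for sum diversity without the triangle inequality, the answer to Problem 1 with $\alpha>0$ is $0$ for rankings and $1-\alpha$ for lotteries.*

*Proof.* Let $p_x=\epsilon$ and $p_y=\epsilon^2$, where $1/\epsilon$ is an integer. For coverage, give $x$ one attribute and give $y$ another $\epsilon^{-2}$ attributes. For sum diversity, add an item $z$ with $p_z=\epsilon^2$, and let $d(y,z)=1$ be the only nonzero distance.

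In both cases, a ranking that starts with $x$ has diversity ratio $O(\epsilon)$. Every other ranking has engagement ratio $O(\epsilon)$. This proves the upper bounds, and mixing the two optimal rankings attains $1-\alpha$. □

## 5 PINNING THE MOST RELEVANT ITEMS

We first put the ranking into a locally optimal form.

**Definition 2 (Settled ranking).** *A move either exchanges two items that appear in the opposite order to $R$, or sorts an unsorted suffix according to $R$. A ranking is settled if every move strictly decreases its diversity.*

Every move reduces the number of inversions with respect to $R$. Hence any ranking can be settled, without loss of diversity, in at most $\binom n2$ moves.

Fix a settled ranking $A$. For $0\le k\le n$, let $A^{(k)}$ consist of $R_k$ followed by $A\setminus R_k$. Define
$$\Pi_k=\prod_{i\le k}p_{x_i},\qquad \beta_k=\frac{\mathcal S(A^{(k)})}{\mathcal S(A)},\qquad \delta_k=1-\frac{\mathcal E(A^{(k)})}{\mathcal E^*}.$$
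Since $A^{(k)}$ and $R$ share their first $k$ items,
$$\delta_k\,\mathcal E^*=\Pi_k\bigl(f(U\setminus R_k)-\mathcal E(A\setminus R_k)\bigr).\tag{5.1}$$

**Theorem 2.** *For every settled ranking and every $1\le k\le n$,*
$$\beta_k\ \ge\ \Pi_k+\max\Bigl\{\delta_{k-1},\frac{\delta_k}{p_{x_k}}\Bigr\}\sum_{i=1}^k(1-p_{x_i}).$$

The first term is the probability of getting past the pinned items. The second is the diversity that these items repay, and it grows with the engagement that is still missing. In the limit, the example of Section 3.3 gives equality for every $k$.

**Notation for the proof.** Put $X=R_k$, $Y=U\setminus X$, $q=p_{x_k}$ and $o=q/(1-q)$. Items in $X$ have odds at least $o$, and items in $Y$ have odds at most $o$.

Fix $x\in X$. Rename the items so that $A=(1,\dots,n)$ and $x=m+1$. With $\sigma_i=d(i,A_{i-1})$, set
$$S_j=\sum_{i=j}^mP_i\sigma_i,\qquad W=\frac1{P_m}\sum_{i>m}P_i\sigma_i,$$
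so that $\mathcal S(A)=S_1+P_mW$. For $0\le j\le m$, set
$$Q_j=\prod_{i\in Y,\ i\le j}p_i,\qquad c_j=(j-1)P_j+\sum_{i=j+1}^mP_i,$$
$$b_j=f(U\setminus A_j),\qquad t_j=f(Y\setminus A_j).$$

The first lemma replaces the metric on the items before $x$ by a star, in which item $j$ has radius $r_j$ and contributes $r_jc_j$. Part (c) says that an item of low relevance needs a large radius to keep its place.

**Lemma 2.** *There are $r_1,\dots,r_m\ge0$ such that:*

*(a) $\sum_{i\le j}r_i\le d(x,A_j)$ for all $j\le m$, and $W\ge b_m\sum_ir_i$;*

*(b) $\sum_ir_ic_i=S_1$;*

*(c) if $j\le m$ and $a=p_j/q<1$, then $a\,r_jc_j\ge(1-a)\sum_{i>j}r_ic_i$.*

The second lemma involves no distances. Define
$$\eta=\frac{p_x}{\mathcal E^*}\Bigl(1+t_0-\frac1q\sum_{i\in Y,\ i\le m}Q_i\Bigr),\qquad w_j=o_x(Q_j-Q_m)+(Q_m-\eta P_m)\,b_m.$$
The sum in $\eta$ is at most $\mathcal E(A\setminus X)\le t_0\le q(1+t_0)$. Also $p_x(1+t_0)\le\mathcal E^*$. Hence $0\le\eta\le1$, and so $Q_m\ge\eta P_m$ and $w_j\ge0$.

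**Lemma 3.** *If $r_1,\dots,r_m\ge0$ satisfy (c), then $\sum_jr_jw_j\ge\eta\sum_jr_jc_j$.*

*Proof of Theorem 2.* For $G\subseteq X$, let $Z^G$ be the accepted prefix of $A$ when all items of $G$ are declared good. Put $V(G)=\mathbb E\,\mathcal D(G\cup Z^G)$. Then
$$V(\emptyset)=\mathcal S(A),\qquad \mathcal S(A^{(k)})\ge\Pi_kV(X).\tag{5.2}$$

Add the items of $X$ to $G$ in the order in which they appear in $A$. When $x$ is added, we have $G=X\cap A_m$. Consider the first bad item outside $G$.

- It is a given $j\le m$ with probability $Q_{j-1}-Q_j$. Adding $x$ then gains at least $d(x,A_{j-1})$.
- It is $x$ with probability $Q_m(1-p_x)$. The session now continues past $x$, with expected gain $W/p_x$.

In all other cases nothing changes. Therefore
$$o_x\bigl(V(G\cup\{x\})-V(G)\bigr)\ge o_x\sum_{j=1}^m(Q_{j-1}-Q_j)\,d(x,A_{j-1})+Q_mW.\tag{5.3}$$
By Lemma 2(a), the right side is at least $\sum_jr_jw_j+\eta P_mW$. By Lemmas 3 and 2(b), this is at least $\eta\,\mathcal S(A)$.

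Let $\kappa=\bigl(1+f(Y)-\mathcal E(A\setminus X)/q\bigr)/\mathcal E^*$, which does not depend on $x$. We have $\eta/o_x\ge(1-p_x)\kappa$. Summing over $x\in X$ and using (5.2) gives
$$\beta_k\ge\Pi_k+\Pi_k\kappa\sum_{x\in X}(1-p_x).$$

It remains to bound $\Pi_k\kappa$. By Lemma 1,
$$\Pi_k\kappa\,\mathcal E^*=\Pi_{k-1}\bigl(f(Y\cup\{x_k\})-\mathcal E(A\setminus X)\bigr).$$
Monotonicity of $f$ and (5.1) give $\Pi_k\kappa\ge\delta_k/q$.

Inserting $x_k$ into $A\setminus X$ replaces a suffix of engagement $z\le o$ by one of engagement $q(1+z)\ge z$. Thus $\mathcal E(A\setminus R_{k-1})\ge\mathcal E(A\setminus X)$, and (5.1) also gives $\Pi_k\kappa\ge\delta_{k-1}$. □

## 6 DETERMINISTIC RANKINGS

Algorithm 1 tries every number of pinned items. It also tries one further candidate, which covers very small engagement targets.

> **Algorithm 1: Settle and pin**
>
> **Input:** A ranking $B$ and a target $\alpha\in[0,1]$.
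>
> 1. Starting from $B$, apply moves that do not decrease $\mathcal S$ until the ranking is settled. Call the result $A$.
> 2. Let $A^{\mathrm{ex}}$ be $A$ with its first item and $x_1$ exchanged.
> 3. Among $A^{(0)},\dots,A^{(n)},A^{\mathrm{ex}}$, return a most diverse ranking with engagement at least $\alpha\mathcal E^*$.

**Theorem 3.** *Algorithm 1 runs in polynomial time. Its output has engagement at least $\alpha\mathcal E^*$ and diversity at least $(1-\alpha^2)\,\mathcal S(B)$.*

Small targets are handled by the following lemma.

**Lemma 4.** *Let $A$ be settled, with $\mathcal E(A)/\mathcal E^*<\alpha<1-p_{x_1}$. Then $A^{(1)}$ and $A^{\mathrm{ex}}$ both have engagement at least $\alpha\mathcal E^*$, and one of them has diversity at least $(1-\alpha^2)\,\mathcal S(A)$.*

*Proof of Theorem 3.* Settling takes $O(n^2)$ rounds, each with $O(n^2)$ possible moves, and it ensures $\mathcal S(A)\ge\mathcal S(B)$.

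Put $\delta=1-\alpha$. Let $K$ be the first index with $\delta_K\le\delta$, which exists because $\delta_n=0$. If $K=0$, then $A$ itself meets the target.

Suppose that $K=1$. If $\alpha<1-p_{x_1}$, apply Lemma 4. Otherwise Theorem 2 gives
$$\beta_1\ge p_{x_1}+\delta(1-p_{x_1})=1-\alpha(1-p_{x_1})\ge1-\alpha^2.$$

Suppose that $K\ge2$. Write $p=p_{x_K}$, $\Pi=\Pi_{K-1}$ and $F=f(U\setminus R_{K-1})$. We have $F\le\mathcal E^*$, $F\le p/(1-p)$ and $\mathcal E^*\ge\Pi(1+F)$. Hence, by (5.1),
$$\delta<\delta_{K-1}\le\frac{\Pi F}{\mathcal E^*}\le\min\{\Pi,p\}.$$
The union bound gives $\sum_{i<K}(1-p_{x_i})\ge1-\Pi$. By Theorem 2,
$$\beta_K\ge p\Pi+\delta(2-p-\Pi)=\delta(2-\delta)+(\Pi-\delta)(p-\delta)\ge1-\alpha^2.\qquad\square$$

Consequently, any algorithm that attains a fraction $\rho$ of $\mathcal S^*$, such as those of [1, 12], can be made to attain $\alpha\mathcal E^*$ and $\rho(1-\alpha^2)\mathcal S^*$ simultaneously.

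## 7 RANDOMIZED RANKINGS

**Theorem 4.** *For every ranking $B$ and every $\alpha\in[0,1]$, one can compute in polynomial time a lottery over at most two rankings with engagement at least $\alpha\mathcal E^*$ and diversity at least $\Phi(1-\alpha)\,\mathcal S(B)$.*

*Proof.* Settle $B$ to obtain $A$. Consider the linear program that maximizes $\mathbb E\,\beta_k$ over distributions on $\{0,\dots,n\}$, subject to $\mathbb E\,\delta_k\le1-\alpha$. It has an optimal solution supported on at most two indices. By duality, its value is
$$\min_{\tau\ge0}\Bigl(\tau(1-\alpha)+\max_k(\beta_k-\tau\delta_k)\Bigr).$$
It therefore suffices to show that $\max_k(\beta_k-\tau\delta_k)\ge e^{-\tau}$ for all $\tau\ge0$.

Let $\tau_k=\sum_{i\le k}1/o_{x_i}$. Then $\Pi_k\ge e^{-\tau_k}$ and $\sum_{i\le k}(1-p_{x_i})\ge p_{x_k}\tau_k$. So Theorem 2 gives, for $k\ge1$,
$$\beta_k\ge\Pi_k+\tau_k\max\{p_{x_k}\delta_{k-1},\delta_k\}.\tag{7.1}$$

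If $\tau\ge\tau_n$, the index $n$ works, since $\delta_n=0$. Otherwise choose $k$ with $\tau_{k-1}\le\tau\le\tau_k$, and put $u=\tau-\tau_{k-1}$ and $p=p_{x_k}$. From (7.1) and $\beta_0=\Pi_0=1$,
$$\beta_{k-1}-\tau\delta_{k-1}\ge\Pi_{k-1}-u\delta_{k-1},$$
$$\beta_k-\tau\delta_k\ge p\Pi_{k-1}+(1-p-pu)\delta_{k-1}.$$
The first bound is nonincreasing in $\delta_{k-1}$, and the second is nondecreasing. At $\delta_{k-1}=\Pi_{k-1}/(1+u)$, both equal $\Pi_{k-1}/(1+u)$. Their maximum is therefore always at least $\Pi_{k-1}/(1+u)\ge e^{-\tau}$. □

A lottery can thus attain about $0.682$ of both optima. When long sessions are possible, a single ranking comes close to this guarantee.

**Corollary 1.** *The output of Algorithm 1 has diversity at least $\Phi\bigl((1-\alpha-1/\mathcal E^*)^+\bigr)\,\mathcal S(B)$.*

*Proof.* Take $K$ as in the proof of Theorem 3. The case $K=0$ is immediate. Otherwise, pinning one more item lengthens any session by at most one, so $\delta_K\ge1-\alpha-1/\mathcal E^*$. By (7.1), $\beta_K\ge e^{-\tau_K}+\tau_K\delta_K\ge\Phi(\delta_K)$. □

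## 8 CONCLUSION

Sequential sum diversity does not by itself protect engagement. Under the triangle inequality, however, a fraction $\alpha$ of the optimal engagement can be imposed at a worst-case relative cost of exactly $\alpha^2$, or $1-\Phi(1-\alpha)$ with randomization. The same guarantees hold when post-processing an arbitrary ranking.

Our results are worst-case statements, and we have not measured the cost on real data. The tight examples use an item of vanishing relevance, so the exact trade-off under a positive lower bound on the probabilities remains open. So does the case of one ranking shared by several types of user.

## A OMITTED PROOFS FROM SECTION 5

### A.1 Proof of Lemma 2

The case $m=0$ is trivial, so assume $m\ge1$. Put $\mu_i=P_i-P_{i+1}$ for $i<m$, and $\mu_m=P_m$. Summation by parts gives
$$S_1=\sum_{i=1}^m\mu_i\,\mathcal D(A_i),\qquad c_j=\sum_{i=j}^m(i-1)\mu_i.$$

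**The radii.** Let $M=\min_{v>m}d(v,A_m)$. By (3.1), for $i\le m$,
$$\mathcal D(A_i)\le(i-1)\min\{d(x,A_i),M\}.$$
By continuity, there is therefore an $L\in[0,M]$ such that $g_i=\min\{d(x,A_i),L\}$ satisfies $\sum_{i=1}^m(i-1)\mu_ig_i=S_1$. Set $r_i=g_i-g_{i-1}$. This gives (b) and the first part of (a).

Every item after position $m$ adds at least $M$ when accepted. Sorting that suffix would thus give it conditional value at least $Mb_m$. Since $A$ is settled, $W\ge Mb_m\ge g_mb_m$, which completes (a).

**The exchange inequality.** Let $j\le m$, and let $A'$ be obtained by exchanging $j$ and $x$. For $j\le i\le m$,
$$P_i'=\frac{p_x}{p_j}P_i,\qquad \mathcal D(A_i')\ge\mathcal D(A_i)-(i-1)\,d(j,x).$$
All other prefixes are unchanged as sets. Write
$$\mathcal S(A')-\mathcal S(A)=\sum_i(P_i'-P_i)\sigma_i+\sum_iP_i'(\sigma_i'-\sigma_i).$$
The last sum equals $\sum_{i=j}^m(P_i'-P_{i+1}')\bigl(\mathcal D(A_i')-\mathcal D(A_i)\bigr)$. Hence
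$$\mathcal S(A')-\mathcal S(A)\ge\Bigl(\frac{p_x}{p_j}-1\Bigr)S_j-d(j,x)\Bigl(\frac{p_x}{p_j}c_j-(m-1)P_{m+1}\Bigr).\tag{A.1}$$

If $a=p_j/q<1$, then $p_j<q\le p_x$, so this exchange is a move. The left side of (A.1) is then negative, and
$$d(j,x)\,c_j\ge(1-p_j/p_x)S_j\ge(1-a)S_j.\tag{A.2}$$

**Part (c).** We may assume that $r_i>0$ for some $i>j$, since otherwise there is nothing to prove. Then $g_j<L$, so $r_i=d(i,x)$ for all $i\le j$. By the triangle inequality,
$$S_1-S_j\le\sum_{l<i<j}P_i(r_l+r_i)\le\sum_{i<j}r_ic_i.$$
Together with (b), this gives $S_j\ge\sum_{i\ge j}r_ic_i$. Substituting into (A.2) proves (c). □

### A.2 Proof of Lemma 3

For $0\le j\le m$, define
$$\Delta_j=p_x\Bigl(Q_j(1+t_j)-\frac1q\sum_{i\in Y,\ j<i\le m}Q_i\Bigr),\qquad H_j=P_jb_j-\sum_{i=j+1}^mP_i,$$
$$N_j=c_j+P_j,\qquad \Lambda_j(\theta)=\Delta_j-\eta H_j-\theta N_j.$$

**Preliminary bounds.** For $j\ge1$ we have $N_j>0$ and, using (3.2),
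$$\begin{aligned}H_{j-1}-H_j&=P_{j-1}\bigl(b_{j-1}-p_j(1+b_j)\bigr)\ge0,\\ N_{j-1}-N_j&=(j-1)(1-p_j)P_{j-1}\ge0.\end{aligned}\tag{A.3}$$
In particular, $H_j\ge H_m=P_mb_m\ge0$.

For $i\in Y$, equation (3.2) gives $t_{i-1}\le p_it_i+(1-p_i)o$. Since $p_x(1+o)\le o_x$, it follows that
$$p_x\bigl(Q_{i-1}(1+t_{i-1})-Q_i(1+t_i)\bigr)\le o_x(Q_{i-1}-Q_i).$$
For $i\in X$, both sides vanish. Sum over $j<i\le m$, and use $p_x(1+t_m)\le b_m$ and $H_j\ge P_mb_m$. The result is
$$w_j\ge p_xQ_j(1+t_j)-\eta H_j.\tag{A.4}$$

**The induction.** We prove the following statement by downward induction on $j$:
$$\text{if }0\le\theta\le\eta\text{ and }\Lambda_j(\theta)\ge0,\text{ then }\sum_{i>j}r_i(w_i-\theta c_i)\ge0.\tag{A.5}$$
This implies the lemma, because $\Delta_0=\eta\mathcal E^*$ and $H_0+N_0=\mathcal E^*$, so that $\Lambda_0(\eta)=0$.

The case $j=m$ is trivial. Assume (A.5) for some $j\ge1$, and let $0\le\theta\le\eta$ satisfy $\Lambda_{j-1}(\theta)\ge0$.

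If $\Lambda_j(\theta)\ge0$, then (A.4) gives $w_j-\theta c_j\ge\Lambda_j(\theta)\ge0$, and the induction hypothesis completes the step. This case includes every $j\in X$, by (A.3) and $\Delta_{j-1}=\Delta_j$.

So suppose that $\Lambda_j(\theta)<0$, and hence $j\in Y$. Write $p=p_j$ and $a=p/q$. Then $p<a\le1$ and $(a-p)o=p$. Consider the function
$$\varphi(z)=(1-a)z+(a-p)(z-o)^+-(1-p)(z-o_j)^+.$$
It vanishes at $0$ and on $[o,\infty)$, and it is concave on $[0,o]$. It is therefore nonnegative for $z\ge0$.

Put $\bar\varphi=\mathbb E\,\varphi(\omega_{Y\setminus A_j})$. If some item of $X\setminus A_j$ is bad, then $\varphi(\omega_{U\setminus A_j})=0$. Otherwise $\omega_{U\setminus A_j}=\omega_{Y\setminus A_j}$. Since $x\in X\setminus A_j$, independence gives $\mathbb E\,\varphi(\omega_{U\setminus A_j})\le p_x\bar\varphi$.

Now apply (3.2) twice. Using $\omega_{Y\setminus A_j}\le o$ in the first line and Jensen's inequality in the second,
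$$\begin{aligned}t_{j-1}-p(1+t_j)&=(1-a)t_j-\bar\varphi,\\ b_{j-1}-p(1+b_j)&\ge(1-a)b_j+(a-p)(b_j-o)^+-p_x\bar\varphi.\end{aligned}$$
The first line gives
$$p(\Delta_{j-1}-\Delta_j)=p_xQ_j\bigl((1-a)(1+t_j)-\bar\varphi\bigr).$$
Combine this with the second line and (A.3). The terms in $\bar\varphi$ have a nonpositive sum, because $Q_j\ge\eta P_j$. Splitting $1-p=(1-a)+(a-p)$, we obtain
$$\begin{aligned}p\bigl(\Lambda_{j-1}(\theta)-\Lambda_j(\theta)\bigr)\le{}&(1-a)\bigl[p_xQ_j(1+t_j)-\eta P_jb_j-\theta(j-1)P_j\bigr]\\&-(a-p)\bigl[\eta P_j(b_j-o)^++\theta(j-1)P_j\bigr].\end{aligned}\tag{A.6}$$
The left side is positive, so $a<1$.

Let $\gamma=\min\{\theta,-\Lambda_j(\theta)/N_j\}$. We estimate the three parts of (A.6).

- The left side is at least $p\gamma(c_j+P_j)$.
- The first bracket is at most $w_j-\theta c_j$, by (A.4) and $\theta\le\eta$.
- The second bracket is at least $\gamma P_j(b_j-o+j-1)$. Since $H_j\ge0$, this is at least $\gamma(c_j-oP_j)$.

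Using $(a-p)o=p$, we conclude that
$$(1-a)(w_j-\theta c_j)\ge\gamma\bigl(p(c_j+P_j)+(a-p)(c_j-oP_j)\bigr)=\gamma a\,c_j.$$
Property (c) now gives
$$r_j(w_j-\theta c_j)\ge\gamma\sum_{i>j}r_ic_i.$$

By the choice of $\gamma$, either $\Lambda_j(\theta-\gamma)=0$ or $\theta-\gamma=0$. The induction hypothesis in the first case, and $w_i\ge0$ in the second, give
$$\sum_{i>j}r_i\bigl(w_i-(\theta-\gamma)c_i\bigr)\ge0.$$
Adding the last two inequalities proves (A.5) for $j-1$. □

## B OMITTED PROOFS FROM SECTION 6

*Proof of Lemma 4.* Use the notation of Section 5 with $k=1$ and $x=x_1$, and write $p=p_x$. Since $\mathcal E^*\le o$, we have
$$\mathcal E(A)<\alpha\mathcal E^*<p.$$
Both candidates start with $x$, so both meet the engagement target. The same inequality shows that $A$ does not start with $x$.

Exchanging the first two items of a ranking never changes its diversity. Since $A$ is settled, its first two items are therefore in relevance order. Thus $p_2\le p_1$ and $m\ge2$.

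Let $\ell=\mathcal S(A)-\max\{\mathcal S(A^{(1)}),\mathcal S(A^{\mathrm{ex}})\}$. We may assume $\ell>0$. Define
$$a=\frac{p_1}{p},\qquad u=\frac{c_1-apP_m}{o(P_1-P_m)},\qquad s=a+u.$$
We have $u\ge0$, because $c_1\ge P_m$. Moreover $P_i\le o(P_{i-1}-P_i)$ and $P_2\le apP_1$, so
$$c_1\le P_2+o(P_2-P_m)\le o(aP_1-P_m)\le ao(P_1-P_m).$$
Hence $u\le a\le1$.

**An upper bound on the loss.** Here $Q_j=P_j$ for $j\le m$. Equations (5.2) and (5.3) give
$$\ell\le(1-p)S_1-p(P_1-P_m)\,d(1,x),$$
and therefore $o(P_1-P_m)\,d(1,x)\le S_1-\ell$. Equation (A.1) with $j=1$ gives
$$a\ell\le(c_1-apP_m)\,d(1,x)-(1-a)S_1\le u(S_1-\ell)-(1-a)S_1.$$
Thus $s\ell\le(s-1)S_1$. It follows that $s>1$, that $a>1/2$, and that
$$\ell\le(1-1/s)\,\mathcal S(A).\tag{B.1}$$

**A lower bound on the target.** Write $\mathcal E(A)=P_1(1+z)$. Then $a(1+z)<1$, so $z<1$. Also
$$P_1z\ge c_1+pP_m=uo(P_1-P_m)+p(1+a)P_m,$$
which gives $z\ge\min\{uo,\,p(1+a)\}$.

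We claim that $z\ge uo$. If $p(1+a)\ge1$, this follows from $z<1$. Otherwise $ao<1$, and then $uo\le ao=p(a+ao)<p(1+a)$, which again proves the claim.

Consequently $auo\le az<1-a<u$, so $o<1/a$. The ratio $(1+uo)/(1+o)$ is nonincreasing in $o$, and $a\ge s/2$. Therefore
$$\alpha>\frac{\mathcal E(A)}{o}\ge a\,\frac{1+uo}{1+o}\ge\frac{as}{1+a}\ge\frac{s^2}{s+2}.\tag{B.2}$$

Finally, with $y=s-1>0$,
$$s^5-(s-1)(s+2)^2=(1-2y)^2+9y^3+5y^4+y^5\ge0.$$
Hence $1-1/s\le s^4/(s+2)^2$. By (B.1) and (B.2), $\ell\le\alpha^2\,\mathcal S(A)$. □
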